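\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{The Sensing--Collision--Throughput Region of Interweave Cognitive Radio with Non-Markov Traffic and Noisy Detectors in the Fast-Sensing Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In interweave cognitive radio, a secondary user (SU) spends time and energy on sensing, and still collides with primary users that return unnoticed. This tradeoff is usually evaluated for a prescribed protocol. In this paper, we determine it over all causal protocols, in the limit where the collision budget, the duration of a sample and the reciprocal of the sampling budget vanish in proportion. One half-duplex SU with adaptive modulation accesses $K$ channels and learns their states only by sensing. The primary traffic may be any stationary process of known law, dependent across time and channels, that has a finite switching rate and no simultaneous switches. The detectors may be any memoryless detectors of known law. We obtain a single-letter region in which the traffic enters only through its current state and hazard rates. For instantaneous samples, the least product of sampling rate and collision fraction has an explicit formula, as does the cost of reproducing a given finite-horizon schedule of continuous sensing. For samples of positive duration on one Markov channel with a fixed rate, the optimal throughput has a closed form in the weak-signal limit. On a single channel, Markov traffic is least favourable among all traffic with the same mean busy and idle periods.
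\end{abstract}

\section{Introduction}
A secondary user (SU) in an interweave system may use a licensed channel only while the primary user (PU) is absent. An SU that could monitor the spectrum continuously and without error would lose no opportunity and cause no interference. A real SU takes noisy samples, pays energy for each of them, and cannot transmit while it listens. The basic design question is how much sensing is needed to deliver data at a given speed with a given amount of collision.

Usman, Yang and Alouini \cite{UYA} derive the extended delivery time (EDT) of a secondary packet with continuous and periodic sensing. Wang and Yang \cite{WY}, whose paper is our starting point, add collisions and adaptive modulation (AM). They evaluate collision probability, throughput, queuing delay and EDT for a slotted protocol with one PU, perfect sensing and negligible sensing duration. They adopt Markov traffic as a substitute for semi-Markov traffic, and they name imperfect sensing and multiple PUs as next steps. Their analysis also raises the question of how far the slotted protocol is from the best possible one.

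Much previous work optimizes within a family of protocols. \cite{Liang} selects the sensing duration in a fixed frame, and \cite{Ozcan} designs frames for an unslotted PU under a collision constraint. \cite{Mehanna} lets the sensing period depend on the last outcome, and \cite{Afifi} lets sensing and transmission durations depend on the posterior probability that the channel is idle. \cite{HLD} establishes a threshold structure for the choice between sensing and transmitting on one channel. For several channels, the problem is a partially observed restless bandit. Exact solutions such as \cite{Ahmad} rely on special structure, for example independent and identical Markov channels.

The closest results come from sequential analysis. Assaf \cite{Assaf} solves the problem of tracking a symmetric two-state Markov chain in white Gaussian noise under an average sampling constraint, and shows that dynamic sampling can be unboundedly more efficient than sampling at a constant rate. Repeated sequential tests for change detection appear in \cite{AR}. Detection of a single change with costly observations is studied in \cite{BV,GBL}, and is solved for Brownian motion in \cite{DS}. For error-free inspection of a system that fails once, \cite{Keller} finds that the inspection rate should follow the square root of the hazard rate. We are not aware of matching upper and lower bounds for a general detector and general traffic, even on one channel.

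We provide such bounds in the fast-sensing limit. Throughout, the laws of the traffic and of the memoryless detectors are known, the traffic is stationary with a finite switching rate, and no two channels switch simultaneously. The contributions are as follows.
\begin{enumerate}
\item We determine the limiting region of throughput, collision and sampling rate over all causal protocols, with $K$ dependent channels, AM, and samples of zero or positive duration (Theorem \ref{main}). On one channel, Markov traffic gives the smallest region for given mean busy and idle periods (Corollary \ref{worst}).
\item For instantaneous samples, the least sampling rate at collision fraction $C\to0$ and a fixed throughput $\theta$ below the maximum is $(G(\theta)^2+o(1))/C$, with $G$ explicit. Each detector enters through one constant. We also find the exact asymptotic cost of any finite-horizon schedule, including queue-aware and deadline-aware ones (Theorem \ref{zero}). On a Markov channel, a slotted protocol that decides from a fixed number of fresh samples loses a factor of order at least $\ln(1/C)$ whenever the detector has finite divergence (Proposition \ref{slot}).
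\item For samples of duration $\delta$ on one Markov channel with a fixed rate, the usable fraction of idle time approaches $\exp\{-\delta/(\mu I\zeta)\}$ when the fast-sensing limit is followed by a weak-signal limit (Theorem \ref{weak}). Here $\mu$ is the mean idle period, $I$ is the divergence per sample, and $\zeta$ is the permitted ratio of collision time to useful transmission time.
\end{enumerate}

Section 2 describes the model. Section 3 introduces a threshold cycle and characterizes the region. Sections 4 and 5 evaluate the region for negligible and for positive sensing duration, and Section 6 concludes. The longer derivations are in the appendices.

\section{System and Channel Model}
Let $X_t=(X_t^1,\dots,X_t^K)$, $t\in\mathbb R$, where $X^i_t=1$ if channel $i$ is busy and $X^i_t=0$ if it is idle. The process $X$ is strictly stationary, has right-continuous piecewise constant paths, and is not affected by the SU. We assume:
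\begin{itemize}
\item[(A1)] the number of switches in $[0,1]$ has finite mean;
\item[(A2)] almost surely, no two channels switch at the same instant.
\end{itemize}

An \emph{arrival} is a switch from idle to busy. Let $\mathcal A^i$ be the point process of arrivals on channel $i$, with rate $\nu_i$, and let $\cF_t=\sigma(X_s:s\le t)$. The predictable $\sigma$-field is generated by the sets $(s,t]\times E$ with $E\in\cF_s$. On this $\sigma$-field, define
\[
M_0(dt,d\omega)=dt\,\Pr(d\omega),\qquad M_i(dt,d\omega)=\mathcal A^i(dt,\omega)\Pr(d\omega).
\]
The \emph{hazard} $h^i_t$ is the density of the absolutely continuous part of $M_i$ with respect to $M_0$. Both measures are shift invariant, and we take a version for which $(X,h)$ is stationary. The hazard vanishes almost everywhere on busy periods, and $\E h_0^i\le\nu_i$. A singular part, as produced by idle periods of fixed length, is allowed. For alternating renewal traffic with densities, $h_t$ is the usual hazard rate at the current age of the idle period. For the Markov channel of \cite{WY}, with mean busy period $\lambda$ and mean idle period $\mu$, we have $h_t=(1-X_{t-})/\mu$.

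The SU has side information $(\cZ_t)$, a filtration independent of $X$. It contains the SU's private randomization and may contain its packet arrivals. It also determines the rate $R^i_t\in[0,R_{\max}]$ that AM supports on channel $i$. The process $R$ is stationary and $(\cZ_t)$-predictable.

A \emph{sample} of channel $i$ takes time $\delta\ge0$. Given $X$, the side information and all earlier samples, it has law $P^i_x$, where $x$ is the state of that channel when the sample ends. We require only $P_0^i\ne P_1^i$, so perfect sensing is included. The SU has one radio: at each moment it samples one channel, transmits on one channel, or is silent. If $\delta=0$, several samples may be taken in succession at one instant.

A \emph{protocol} is any measurable rule that makes these choices from past samples and side information, with finitely many samples in bounded intervals almost surely. It may start sensing at a finite time before $0$. Transmission reveals nothing about $X$. Let $U^i_t$ indicate transmission on channel $i$. The data delivered and the expected collision time are
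\[
S_T=\int_0^T\sum_iR_t^iU_t^i(1-X_t^i)\,dt,\qquad C_T=\E\int_0^T\sum_iU_t^iX_t^i\,dt.
\]
Let $N_T$ be the expected number of samples completed by time $T$. The throughput, collision fraction and sampling rate are
\[
\theta=\liminf_{T\to\infty}\frac{\E S_T}{T},\qquad C=\limsup_{T\to\infty}\frac{C_T}{T},\qquad f=\limsup_{T\to\infty}\frac{N_T}{T}.
\]
The EDT of a work-preserving packet of $H$ bits is $T_{\rm ED}(H)=\inf\{t:S_t\ge H\}$.

Fix $d\ge0$. We call $(\theta,c,\varphi)\in\mathbb R^3$ \emph{achievable} if there are protocols indexed by $\eps\downarrow0$, with sample duration $\delta=d\eps$, such that
\begin{equation}\label{ach}
\liminf\theta_\eps\ge\theta,\qquad\limsup C_\eps/\eps\le c,\qquad\limsup\eps f_\eps\le\varphi.
\end{equation}
This is the fast-sensing limit. The case $d=0$ is the negligible sensing duration of \cite{WY}. For $d>0$, sensing can occupy a nonvanishing fraction of time.

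\section{Threshold Model for Secondary Transmission}
\subsection{The Threshold Cycle}
Consider one channel and omit its index. Let $\ell$ be the density of the absolutely continuous part of $P_1$ with respect to $P_0$. Set $\ell=\infty$ on a $P_0$-null set carrying the singular part. Write $\ell_j$ for its value at the $j$th sample, $L_j=\ell_1\cdots\ell_j$ with $L_0=1$, and $\E_0$ for expectation under independent $P_0$ samples. Then $\E_0\ell\le1$ and $\rho:=\E_0\sqrt\ell<1$.

Measure time in units of $\eps$, so that a sample lasts $d$. A \emph{cycle with threshold $b>0$} starts with a burst of samples, during which the SU computes
\begin{equation}\label{SR}
r_0=b,\qquad r_j=(r_{j-1}+d)\ell_j,\qquad\tau=\min\{j\ge1:r_j<b\}.
\end{equation}
After $\tau$ samples, the SU transmits for time $b-r_\tau$. If $r$ is made to grow at unit speed during transmission, it is back at $b$ when the cycle ends. Thus $r$ is the Shiryaev--Roberts statistic \cite{Shiryaev,Roberts}, and the SU transmits while it is below $b$. With a perfect detector, $\tau=1$ and $r_\tau=0$, so repeated cycles amount to periodic sensing.

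Define
\[
n(b)=\E_0\tau,\qquad u(b)=\E_0(b-r_\tau),\qquad a(b)=\tfrac12\E_0(b^2-r_\tau^2).
\]
We call $b$ \emph{admissible} if $n(b)<\infty$, and then put
\begin{equation}\label{pqz}
\big(p(b),\,q(b),\,z(b)\big)=\frac{\big(u(b),\,a(b),\,n(b)\big)}{u(b)+d\,n(b)}.
\end{equation}
On an idle channel, $p$ is the fraction of time spent transmitting and $z$ is the sampling rate. Appendix B shows that $q$ bounds the mean collision time caused by an arrival in steady state.

For $j\le\tau$ we have $r_j\le(1+d/b)r_{j-1}\ell_j$. Markov's inequality gives
\[
P_0(\tau>j)\le\big(\rho\sqrt{1+d/b}\big)^j.
\]
Hence all large $b$ are admissible, with $n(b)$ bounded, and every $b$ is admissible if $d=0$. Also $u(b)\ge\E_0(b-(b+d)\ell)_+\to\infty$, because $P_0(\ell<1)>0$. Therefore
\begin{equation}\label{largeb}
p(b)\to1\quad\text{and}\quad z(b)\to0\qquad(b\to\infty).
\end{equation}

\subsection{The Achievable Region}
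Let $\xi$ be an independent uniform random variable. A \emph{plan} is a pair $(J,b)$ that is a Borel function of $(X_0,h_0,R_0,\xi)$ and takes finitely many values. Either $J=0$, meaning silence, or $J$ is an idle channel and $b$ is admissible for its detector. Rates, hazards and cycle quantities with channel index $0$ are zero. Let $\cR$ be the closure of the set of triples that satisfy, for some plan,
\begin{equation}\label{region}
\theta\le\E\big[R_0^J\,p_J(b)\big],\qquad c\ge\E\big[h_0^J\,q_J(b)\big],\qquad\varphi\ge\E\big[z_J(b)\big].
\end{equation}

\begin{theorem}\label{main}
In the model of Section 2, under (A1) and (A2) and for every $d\ge0$, the set of achievable triples is $\cR$. A triple lies in $\cR$ even if (\ref{ach}) holds only along a sequence $\eps\to0$.
\end{theorem}

The SU observes neither $X$ nor $h$. Nevertheless, all memory of the traffic and all dependence between channels enter only through the law of $(X_0,h_0)$.

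The proof rests on two propositions. For prices $\alpha,\beta>0$ and for $w,h\ge0$, define the index
\begin{equation}\label{index}
\psi_i(w,h)=\sup_{b\text{ admissible}}\big(w\,p_i(b)-\alpha h\,q_i(b)-\beta z_i(b)\big)_+.
\end{equation}

\begin{proposition}[Converse]\label{conv}
Let $w_t^i=w_i(h_t,R_t)$ for bounded nonnegative Borel functions $w_i$, and put
\[
\Psi=\E\max_i\,(1-X_0^i)\,\psi_i(w_0^i,h_0^i).
\]
There is a function $\varpi(\eps)$, tending to zero with $\eps$, such that every protocol with $\delta=d\eps$ satisfies, for every integer $T\ge1$,
\[
\E\int_0^T\sum_iw_t^iU_t^i(1-X_t^i)\,dt-\frac{\alpha C_T}{\eps}-\beta\eps N_T\le T\big(\Psi+\varpi(\eps)\big).
\]
\end{proposition}

A \emph{schedule} is a process $J_t\in\{0,\dots,K\}$, predictable for $(\cF_t\vee\cZ_t)$, that selects an idle channel or silence for almost every $(t,\omega)$. It describes the behaviour of an SU with free, perfect and continuous sensing.

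\begin{proposition}[Achievability]\label{direct}
Let $J_t$ be a schedule on $(0,T]$, with $T$ an integer. Let $b_t$ be predictable, finite-valued, and admissible for channel $J_t$. For every $\eta>0$ there are protocols with $\delta=d\eps$ such that, for all small $\eps$,
\begin{align*}
\E S_T&\ge\E\int_0^TR_t^{J_t}p_{J_t}(b_t)\,dt-\eta,\\
C_T/\eps&\le\E\int_0^Th_t^{J_t}q_{J_t}(b_t)\,dt+\eta,\qquad
\eps N_T\le\E\int_0^Tz_{J_t}(b_t)\,dt+\eta.
\end{align*}
If $d=0$, they also satisfy $\E\int_0^T\sum_i|U_t^i-\one\{J_t=i\}|\,dt\le\eta$.
\end{proposition}

Here and below, finite-valued means taking finitely many values. The propositions are proved in Appendices A and B.

\begin{proof}[Proof of Theorem \ref{main}]
Apply a plan to $(X_{t-},h_t,R_t,\xi)$ for $t\in(0,1]$. Use Proposition \ref{direct} with the side information generated by $R$ and $\xi$. The protocol of Appendix B needs, from before time $0$, only state tests on a regular grid. It can therefore be repeated on successive unit intervals, with fresh randomization and shared tests. By stationarity, all intervals have the same expected performance. A diagonal argument, in $\eta$ and in the plan, shows that every point of $\cR$ is achievable.

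Conversely, $\cR$ is closed, and it is convex because plans may be randomized. A point outside $\cR$ is strictly separated from it by a functional $\alpha_0\theta-\alpha c-\beta\varphi$. The form of (\ref{region}) forces the coefficients to be nonnegative. Since plans have $0\le\E[R_0^Jp_J(b)]\le R_{\max}$ and nonnegative costs, a small increase of all three coefficients preserves separation. We may thus take $\alpha_0=1$ and $\alpha,\beta>0$.

The supremum in (\ref{index}) can be restricted to a countable set of thresholds whose triples (\ref{pqz}) are dense among all such triples. Maximizing over its first $j$ members defines a plan. By monotone convergence, the supremum of the functional on $\cR$ equals $\Psi$ with $w=R$. Proposition \ref{conv} gives
\[
\theta_\eps-\alpha C_\eps/\eps-\beta\eps f_\eps\le\Psi+\varpi(\eps),
\]
so the separated point cannot satisfy (\ref{ach}) along any sequence.
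\end{proof}

The proof identifies the optimal design at given prices: use the idle channel of largest index $\psi_i(R_t^i,h_t^i)$, and run threshold cycles on it. In \cite{WY}, a collision destroys the whole transmission interval in which it occurs. That convention gives the same region. It can only lower throughput, and it costs the protocols of Appendix B only $O(\eps)$.

\begin{corollary}\label{worst}
Let $K=1$, and fix $d$, the detector and the rate process. For stationary traffic with arrival rate $0<\nu<\infty$ and $\pi_x=\Pr[X_0=x]$, put $\mu=\pi_0/\nu$ and $\lambda=\pi_1/\nu$. Its region contains the region of Markov traffic with the same $\lambda$ and $\mu$.
\end{corollary}
\begin{proof}
A plan for Markov traffic is a function of $(X_0,R_0,\xi)$. Under the other traffic, it has the same throughput and sampling rate. Since $(X_0,h_0)$ is independent of $(R_0,\xi)$, its collision term is
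\[
\E h_0\cdot\E[q_J(b)\mid X_0=0]\le\nu\,\E[q_J(b)\mid X_0=0].
\]
The right side is the value under Markov traffic.
\end{proof}

\section{Analysis for Negligible Sensing Duration}
\subsection{The Detector Constant}
Let $d=0$. Then $\tau=\min\{j\ge1:L_j<1\}$ and $r_\tau=bL_\tau$. Hence $p=1$, $q(b)=b\,q(1)$ and $z(b)=z(1)/b$. The product $qz$ does not depend on $b$, and equals
\begin{equation}\label{kappa}
\kappa=\frac{\E_0\tau\,(1-\E_0L_\tau^2)}{2(1-\E_0L_\tau)^2}
=\frac12\exp\Big\{\sum_{j\ge1}\frac{1-\E_0[(1-L_j)_+^2]}{j}\Big\}.
\end{equation}
The second form follows from the Spitzer--Baxter identities \cite[Ch.~XII and XVIII]{Feller}. For the walk $\ln L_j$ and $x>0$, these read
\[
1-\E_0L_\tau^x=\exp\Big\{-\sum_{j\ge1}\frac{\E_0[L_j^x;L_j<1]}{j}\Big\},\qquad
\E_0\tau=\exp\Big\{\sum_{j\ge1}\frac{P_0(L_j\ge1)}{j}\Big\}.
\]
Steps equal to $-\infty$ are covered by truncation in the generating-function form of the identities.

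A perfect detector has $\kappa=1/2$. For a binary detector whose two error probabilities equal $p_e<1/2$, we have $\E_0\tau=1/(1-2p_e)$ and $L_\tau=p_e/(1-p_e)$. Thus
\[
\kappa=\frac{1}{2(1-2p_e)^2}.
\]

For energy detection of a complex Gaussian signal at signal-to-noise ratio $\gamma$, the laws $P_0$ and $P_1$ are exponential with means $1$ and $1+\gamma$. The ascending ladder height of $\ln L_j$ is then a defective exponential variable of rate $y=1+1/\gamma$. Since $\E_0\ell=1$, its Wiener--Hopf factor vanishes at $x=1$, so the factor is $(1-x)/(y-x)$. Dividing $1-\E_0\ell^x$ by it and continuing analytically gives
\[
1-\E_0L_\tau^x=\frac{y-x-y(1+\gamma)^{-x}}{1-x},\qquad\E_0\tau=y.
\]
Taking $x\to1$ and $x=2$, we obtain
\[
\kappa=\frac12\Big(1-\frac{\ln(1+\gamma)}{\gamma}\Big)^{-2}.
\]

\subsection{Throughput and Delivery Time}
Let $F(C,\theta)$ be the infimum of the sampling rate over protocols with collision fraction at most $C$ and throughput at least $\theta$. Put $\theta_{\max}=\E\max_i(1-X_0^i)R_0^i$ and
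\begin{equation}\label{G}
G(\theta)=\inf\Big\{\E\sqrt{\kappa_Jh_0^J}\ :\ \E R_0^J\ge\theta\Big\},
\end{equation}
where $J$ ranges over the channel choices of plans. A sequence of protocols with $N_T<\infty$ \emph{implements} a schedule on $(0,T]$ if
\[
\E\int_0^T\sum_i\big|U_t^i-\one\{J_t=i\}\big|\,dt\to0.
\]
This forces $C_T\to0$.

\begin{theorem}\label{zero}
Assume (A1), (A2) and $\delta=0$.
\begin{itemize}
\item[(a)] For $0<\theta<\theta_{\max}$,
\[
\lim_{C\downarrow0}C\,F(C,\theta)=G(\theta)^2.
\]
\item[(b)] For a schedule on $(0,T]$, with $T$ an integer, let $\Gamma=\E\int_0^T(\kappa_{J_t}h_t^{J_t})^{1/2}dt$. Every implementing sequence has $\liminf N_TC_T\ge\Gamma^2$, and some implementing sequence has $N_TC_T\to\Gamma^2$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $h^{[j]}=\min\{j,(1+\lfloor jh\rfloor)/j\}$, which is positive and finite-valued. For $x>0$, choose the threshold so that
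\begin{equation}\label{root}
z=x\sqrt{\kappa h^{[j]}},\qquad q=x^{-1}\sqrt{\kappa/h^{[j]}}.
\end{equation}
As $j\to\infty$, both $z/x$ and $xhq$ tend to $\sqrt{\kappa h}$. They are bounded by a constant times $1+h$, so their expectations converge too.

(a) The function $G$ is finite and convex, hence continuous on $(0,\theta_{\max})$. By the Cauchy--Schwarz inequality, every plan satisfies
\[
\E[h_0^Jq_J(b)]\;\E[z_J(b)]\ge\Big(\E\sqrt{\kappa_Jh_0^J}\Big)^2.
\]
Together with (\ref{root}), this shows that $(\theta,1,\varphi)\in\cR$ if and only if $\varphi\ge G(\theta)^2$. Theorem \ref{main} with $\eps=C$ gives $\liminf CF(C,\theta)\ge G(\theta)^2$. For the upper bound, achieve $(\theta',1,G(\theta')^2)$ with $\theta'>\theta$ and take $\eps=C/(1+\eta)$. Then let $\eta\downarrow0$ and $\theta'\downarrow\theta$.

(b) Take $\alpha=\beta=1$, so that $\psi_i(w,h)=(w-2\sqrt{\kappa_ih})_+$. The weights $w^i=\min\{j,2\sqrt{\kappa_ih^i}\}$ give $\Psi=0$. Apply Proposition \ref{conv} with $\eps=\sqrt{C_T/(N_T+1)}$ to get
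\[
\E\int_0^T\sum_iw_t^iU_t^i(1-X_t^i)\,dt\le2\sqrt{C_T(N_T+1)}+T\varpi(\eps).
\]
If $C_T=0$, letting $\eps\downarrow0$ shows instead that the left side is zero. Along an implementing sequence, $C_T$ and $\eps$ tend to zero, and the left side tends to $\E\int_0^Tw_t^{J_t}dt$. Letting $j\to\infty$ proves the lower bound. Proposition \ref{direct}, with (\ref{root}) at $x=1$ and a diagonal choice of $j,\eta,\eps$, attains it.
\end{proof}

By Lagrange duality, the minimizer in (\ref{G}) uses the idle channel that maximizes $yR^i-\sqrt{\kappa_ih^i}$ for a suitable multiplier $y\ge0$. It is silent when this maximum is negative, and ties may require randomization. For one Markov channel with a fixed rate $R$, part (a) becomes
\begin{equation}\label{markov}
F(C,\theta)\sim\frac{\kappa\,\theta^2}{\mu R^2\,C}.
\end{equation}

Part (b) covers the delay measures of \cite{WY}, since a schedule may depend on packet arrivals and deadlines. Along an implementing sequence, $S_t$ converges to the service process of the schedule, uniformly on $[0,T]$ in mean. Hence the backlog of a fluid buffer converges. Also $\min\{T_{\rm ED}(H),T\}$ converges in probability for all but countably many $H$, the exceptions being the fixed discontinuities of the limiting first-passage process.

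\subsection{Comparison with Slotted Transmission}
The direct extension of \cite{WY} to a noisy detector takes a fixed number of samples every $T_s$. The SU transmits for the whole slot if a test on those samples alone declares the channel idle.

\begin{proposition}\label{slot}
Consider one Markov channel with a fixed rate, $\delta=0$, and finite divergence $I=D(P_0\|P_1)$. Fix $\theta>0$. As $C\to0$, every such slotted protocol with throughput at least $\theta$ and collision fraction at most $C$ has $f=\Omega(C^{-1}\ln(1/C))$, whatever its period, sample size and test.
\end{proposition}
\begin{proof}
Let $v_x$ be the probability of declaring idle in state $x$. Put $s=T_s(1/\lambda+1/\mu)$ and $y=1-(1-e^{-s})/s$. The collision fraction is
\[
\pi_0\pi_1v_0y+\pi_1v_1(1-\pi_0y).
\]
Thus $v_1\le C/\pi_1^2$. Since $\pi_0v_0+\pi_1v_1\ge\theta/R$, the probability $v_0$ stays bounded away from zero. It follows that $y=O(C)$, and so $T_s=O(C)$. The data-processing inequality for the $fT_s$ samples of a slot gives $fT_sI\ge v_0\ln(1/v_1)-\ln2$.
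\end{proof}

By (\ref{markov}), the loss is unbounded. This agrees with the gain from dynamic sampling found for white noise in \cite{Assaf}.

\section{Analysis for Positive Sensing Duration}
When the primary signal is weak, sensing time limits throughput even if energy is free. This is the setting of the sensing--throughput tradeoff of \cite{Liang}. Consider a family of detectors with
\begin{equation}\label{lowsnr}
I=-\E_0\ln\ell\to0,\qquad\E_0(\ln\ell)^2=(2+o(1))I,\qquad\E_0|\ln\ell|^3=o(I).
\end{equation}
The energy detector of Section 4.1 satisfies these conditions as $\gamma\to0$, with $I\sim\gamma^2/2$. Any positive $d$ can be obtained by rescaling $\eps$, and we choose $d=I$.

\begin{theorem}\label{weak}
Assume (\ref{lowsnr}) and $d=I$. All thresholds in a given compact subset of $(0,\infty)$ are eventually admissible, and uniformly on that set,
\[
p(b)\to e^{-1/b},\qquad q(b)\to b\,e^{-1/b}.
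\]
For one Markov channel with a fixed rate $R$, and for $x>0$, let $\theta^*(x)$ be the supremum of $\theta$ such that $(\theta,\,x\theta/(\mu R),\,\varphi)\in\cR$ for some $\varphi$. Then
\[
\theta^*(x)\to\frac{\mu R}{\lambda+\mu}\,e^{-1/x}.
\]
\end{theorem}

The proof is in Appendix C. To read the result in physical units, let $\zeta=CR/\theta$ be the ratio of collision time to useful transmission time. Since $\eps=\delta/I$, we have $x=\mu I\zeta/\delta$. The best throughput over all protocols is therefore
\begin{equation}\label{closed}
\theta\approx\frac{\mu R}{\lambda+\mu}\exp\Big(-\frac{\delta}{\mu I\zeta}\Big).
\end{equation}
The precise meaning of (\ref{closed}) is the iterated limit $\eps\to0$, then $I\to0$, with $x$ fixed.

\section{Conclusion}
We characterized the fast-sensing tradeoff among sampling, collision and throughput for one SU, under stationary multichannel traffic satisfying (A1) and (A2). The traffic acts through its current state and hazards, and each detector acts through the three cycle functions in (\ref{pqz}). The region becomes explicit for instantaneous samples, and for a Markov channel with a weak signal. The results are first-order limits, and they assume known laws and no information about the PU from acknowledgements. Convergence rates, competing SUs, and PUs that switch several channels at once are not treated.

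\appendix
\section{Derivation of the Converse}
We first bound every protocol on one channel that stays idle, with time in units of $\eps$. We then transfer the bound to general traffic by a change of measure on short blocks. The potential function below is the integral of an optimal stopping value, a device from singular control \cite{KS}.

\begin{lemma}\label{pot}
Let $g,k>0$ satisfy $g\,u(b)-a(b)\le k\,n(b)$ for every admissible $b$. There is a concave function $V(r)=\int_0^rW(y)\,dy$ such that
\begin{align}
(g-r)_+\le W(r)&\le\min\{g,g^2/r\}&&(r>0),\label{W}\\
\E_0V((r+d)\ell)&\ge V(r)-k&&(r\ge0).\label{drift}
\end{align}
\end{lemma}
\begin{proof}
Run the recursion in (\ref{SR}) from $r_0=r>0$, and put
\[
W(r)=\sup_\sigma\E_0\big[L_\sigma(g-r_\sigma)_+;\ \sigma<\infty\big],
\]
where $\sigma\ge0$ ranges over stopping times of the samples. The variable $r_j$ equals $rL_j$ plus a nonnegative term that does not depend on $r$. Hence $W$ is convex and nonincreasing. The reward vanishes unless $L_\sigma<g/r$, so it is at most $g^2/r$. Since $L_j$ is a nonnegative supermartingale, $W\le g$. The choice $\sigma=0$ completes (\ref{W}).

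The rewards are bounded, and they tend to zero almost surely because $\E_0\sqrt{L_j}=\rho^j$. For such rewards, the Bellman equation holds, and it is optimal to stop the first time the reward equals the conditional optimal value \cite{CRS}. Here that value is $L_jW(r_j)$, read as zero when $L_j=0$. The Bellman equation is
\[
W(r)=\max\{(g-r)_+,\,\mathcal TW(r)\},\qquad\mathcal TW(r)=\E_0\big[\ell\,W((r+d)\ell)\big].
\]

Let $\mathcal S=\{r\in(0,g]:W(r)=g-r\}$. The function $W(r)-(g-r)$ is convex and nonnegative, so $\mathcal S$ is an interval, closed in $(0,g]$. Let $b_1=\inf\mathcal S$, with $b_1=g$ if $\mathcal S$ is empty. The optimal rule collects a positive reward only in $\mathcal S$, so $W\le g-b_1$. Since $W(r)\ge g-r$ for all $r>0$, we get $b_1=0$. Thus $\mathcal S=(0,b]$ for some $b>0$, and $W=\mathcal TW$ on $(b,\infty)$.

By Tonelli's theorem, the function $r\mapsto V(r)-\E_0V((r+d)\ell)$ has increments $\int(W-\mathcal TW)$. It is therefore nondecreasing, and equal to a constant $k^*$ on $[b,\infty)$. It remains to show $k^*\le k$, and we may suppose $k^*>0$.

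Start from $r_0=b$. Then $V(r_{j\wedge\tau})+k^*(j\wedge\tau)$ is a nonnegative martingale. Hence $\E_0\tau\le V(b)/k^*$, so $b$ is admissible. Fatou's lemma gives
\[
k^*n(b)\le V(b)-\E_0V(r_\tau)=\E_0\int_{r_\tau}^b(g-y)\,dy=g\,u(b)-a(b)\le k\,n(b).\qedhere
\]
\end{proof}

Let $\Lambda_{s,t}$ be the product of $\ell$ over the samples of the given channel that end in $[s,t]$.

\begin{lemma}\label{block}
Take $g,k,V$ as in Lemma \ref{pot}. Run any protocol on $(0,D]$, and suppose that each sample of the given channel has law $P_0$ given the past. Let $N$ count the samples of this channel that end in $(0,D]$. For a fixed Borel set $B\subset(0,D]$, put $\tilde r_t=\int_{(0,t]\setminus B}\Lambda_{s,t}\,ds$. Then
\[
\E\int_0^D(g-\tilde r_t)U_t\,dt\le k\,\E N+g|B|+V(D).
\]
\end{lemma}
\begin{proof}
Assume $\E N<\infty$. The process $\tilde r$ grows at unit speed outside $B$, and is multiplied by $\ell$ when a sample ends. We follow $V(\tilde r_t)$ through each kind of activity.

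During transmission on the channel, (\ref{W}) shows that it grows at rate at least $g-\tilde r_t-g\one_B(t)$. A complete sample that overlaps $B$ for time $x$ moves $r$ to $(r+d-x)\ell$. By (\ref{drift}), $W\le g$ and $\E_0\ell\le1$, the conditional mean change of $V$ is then at least $-k-gx$. A sample already in progress at time $0$ cannot lower $V$ from its initial value $0$. At all other times, including during a sample unfinished at $D$, the value does not decrease.

The increase of $V$ over a sample is at most $gd+g^2\ln^+\ell$. So these increments have bounded conditional absolute mean, and their expectations may be summed. This gives
\[
\E V(\tilde r_D)\ge\E\int_0^D(g-\tilde r_t)U_t\,dt-k\,\E N-g|B|.
\]
Finally $\E\Lambda_{s,D}\le1$, so $\E\tilde r_D\le D$. Concavity and monotonicity give $\E V(\tilde r_D)\le V(D)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{conv}]
Assume $N_T<\infty$, and let $w^i\le w_{\max}$. By stationarity of $(X,h,R)$, it suffices to bound the contribution of $(0,1]$ uniformly over protocols and their earlier histories.

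We use the following properties of $\psi_i$. It lies in $[0,w]$ and is $1$-Lipschitz in $w$. As a function of $h\in[0,\infty)$ it is finite, convex and lower semicontinuous, hence continuous. By (\ref{largeb}), $\psi_i(w,0)=w$.

\emph{Step 1: approximation of the hazard.} Divide $(0,1]$ into blocks of dyadic length $\Delta$. Write $t^-$ for the left endpoint of the block containing $t$. Let $\mathcal Q_\Delta$ be generated by the sets $B\times E$, where $B$ is a Borel subset of a block and $E\in\cF_{t^-}$. As $\Delta\downarrow0$, these $\sigma$-fields increase to the predictable $\sigma$-field.

The density of the absolutely continuous part of $M_i$ on $\mathcal Q_\Delta$ tends to $h^i$, $M_0$-almost everywhere. To see this, apply martingale convergence to the densities of $M_i$ and $M_0$ with respect to $M_i+M_0$, and take their ratio.

Call an arrival \emph{isolated} if it is the only switch, on any channel, in its block. Let $M_i'\le M_i$ count only isolated arrivals, and let $\hat h^i$ be the density of its absolutely continuous part on $\mathcal Q_\Delta$. By (A1), (A2) and dominated convergence, the mass of $M_i-M_i'$ tends to zero. This mass bounds the $L^1(M_0)$ distance between the two densities. Therefore $\hat h^i\to h^i$ in $M_0$-measure.

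Let $\bar h^i$ be the conditional mean, given $\cF_{t^-}$, of the block average of $h^i$. Define $\bar w^i$ in the same way, conditioning also on the whole path of $R$. By martingale convergence, $\bar h^i\to h^i$ and $\bar w^i\to w^i$ in $L^1(M_0)$. Fix $\eta>0$ and set
\[
\tilde h^i=(\bar h^i-\eta)_+,\qquad B_i=\{t\in(0,1]:\hat h_t^i<\tilde h_t^i\}.
\]
On $B_i$ we have $|\hat h^i-\bar h^i|>\eta$, so $\E|B_i|\to0$. None of these objects depends on the protocol or on $\eps$.

\emph{Step 2: change of measure.} Fix a block. Let $\mathcal G$ be generated by $\cF_{t^-}$, all side information, and the samples completed by $t^-$. The future of $X$ has the same conditional law given $\mathcal G$ as given $\cF_{t^-}$. Let $\pi^*$ be the conditional probability that the block contains no switch. When $\pi^*>0$, let $\E^*$ denote expectation given $\mathcal G$ and this event. Terms multiplied by $\pi^*$ are zero otherwise.

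Let $\mathcal I$ be the set of channels idle at $t^-$. Rescale the block to $(0,D]$, where $D=\Delta/\eps$, and let $B_i'$ be the rescaled part of $B_i$ in it. For $i\in\mathcal I$, define $\tilde r^i$ as in Lemma \ref{block} with the set $B_i'$, and put
\[
T_i^*=\E^*\int_0^DU_t^i\,dt,\qquad Y_i^*=\E^*\int_0^DU_t^i\,\tilde r_t^i\,dt.
\]
Let $N_i^*$ be the $\E^*$-expected number of samples of channel $i$ that end in the block.

Suppose instead that the block contains an isolated arrival on channel $i$ at time $s$. Only the samples of that channel ending from $s$ onward change their law. The conditional probability of transmitting on it at $t>s$ is therefore at least $\E^*[U_t^i\Lambda_{s,t}^i]$. The conditional law of such an arrival time dominates $\hat h^i_s\,ds$ in the original time scale, and $\hat h^i\ge\tilde h^i$ outside $B_i$. Integrating over $s$ and $t$, the expected collision time in the block is at least
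\[
\eps^2\,\E\Big[\pi^*\sum_{i\in\mathcal I}\tilde h^iY_i^*\Big].
\]
The expected number of samples is at least $\E[\pi^*\sum_{i\in\mathcal I}N_i^*]$. With $\bar w$ in place of $w$, the block thus contributes at most
\begin{equation}\label{contrib}
\E\Big[\pi^*\eps\sum_{i\in\mathcal I}\big(\bar w^iT_i^*-\alpha\tilde h^iY_i^*-\beta N_i^*\big)+(1-\pi^*)w_{\max}\Delta\Big].
\end{equation}

\emph{Step 3: the bound on a block.} Let $\bar\psi=\max_{i\in\mathcal I}\psi_i(\bar w^i,\tilde h^i)$, with $\bar\psi=0$ if $\mathcal I$ is empty. We claim that, for $i\in\mathcal I$,
\begin{equation}\label{each}
\bar w^iT_i^*-\alpha\tilde h^iY_i^*-\beta N_i^*\le\bar\psi\,(T_i^*+dN_i^*)+w_{\max}\big(|B_i'|+D\chi_i(D)\big),
\end{equation}
where $0\le\chi_i\le1$, $\chi_i(D)\to0$ as $D\to\infty$, and $\chi_i$ does not depend on the protocol.

If $\bar w^i\le\bar\psi$, this holds with $\chi_i=0$. Otherwise $\tilde h^i>0$, since $\psi_i(w,0)=w$. Put
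\[
g=\frac{\bar w^i-\bar\psi}{\alpha\tilde h^i},\qquad k=\frac{\beta+d\bar\psi}{\alpha\tilde h^i}.
\]
By (\ref{pqz}), the inequality $\psi_i(\bar w^i,\tilde h^i)\le\bar\psi$ gives $g\,u(b)-a(b)\le k\,n(b)$ for every admissible $b$. Multiplying the conclusion of Lemma \ref{block} by $\alpha\tilde h^i$ yields (\ref{each}) with $\chi_i(D)=V(D)/(gD)$. The stated properties of $\chi_i$ follow from (\ref{W}).

\emph{Step 4: limits.} Since there is one radio, $\sum_i(T_i^*+dN_i^*)\le D+d$. Insert (\ref{each}) into (\ref{contrib}), sum over blocks, and let $\eps\to0$. By bounded convergence, the upper limit of the supremum over protocols is at most
\[
\E\int_0^1\bar\psi\,dt+\sum_i\|w^i-\bar w^i\|_{L^1(M_0)}+w_{\max}\Big(\sum_i\E|B_i|+\Pr[\text{a switch in }(0,\Delta]]\Big).
\]
As $\Delta\downarrow0$, this tends to $\E\max_i(1-X_0^i)\psi_i(w_0^i,(h_0^i-\eta)_+)$. As $\eta\downarrow0$, that quantity tends to $\Psi$.
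\end{proof}

\section{Derivation of Achievability}
We first define a \emph{run} of length $D$ on one channel, with an admissible threshold $b$ and time in units of $\eps$. Under $P_0$, successive cycles form a renewal process with mean spacing $u+dn$. The SU draws a delay $t_1$ from the stationary delay distribution of this process, stays silent until $t_1$, and then performs cycles until time $D$.

The run is abandoned if $\ell=\infty$ is observed, or if a burst reaches $\bar n$ samples without ending. Since $\E_0\tau<\infty$, we can choose $\bar n=\bar n(D)\ge1$ so that
\[
\bar n=o(D)\quad\text{and}\quad D\,P_0(\tau>\bar n)\to0\qquad(D\to\infty).
\]

\begin{lemma}\label{run}
There is a constant $A$, depending only on the detector, $d$ and $b$, with the following properties for every deterministic path of the channel.
\begin{itemize}
\item[(i)] If the path has $m$ switches, the expected collision time is at most $A(m+1)$, and the expected number of samples is at most $A(D+\bar n(m+1))$. Both bounds hold conditionally on $t_1$.
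\item[(ii)] If the channel stays idle, the expected number of samples is at most $zD$, and $\int_0^D|\E U_t-p|\,dt=o(D)$.
\item[(iii)] If the channel is idle before time $s$ and busy afterwards, the expected collision time is at most $q+2A\Pr[t_1\ge s]$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Attach to each burst an infinite sequence of independent virtual samples, drawn from the law of the state at its start. Couple them to agree with the real samples until the next switch. At most $m$ cycles contain a switch.

Let $\tau_0=\min\{j\ge1:L_j<1\}$. By a change of measure,
\[
\vartheta:=P_1(\tau_0=\infty)=1-\E_0L_{\tau_0}>0.
\]
Since $r_j\ge bL_j$, the virtual statistic of a burst that starts in the busy state never falls below $b$ with probability at least $\vartheta$. In that event, the burst contains a switch or is the last one. The expected number of bursts starting in the busy state is thus at most $(m+1)/\vartheta$. A cycle with a collision either starts in the busy state or contains a switch, and it transmits for at most $b$. This proves the first bound.

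For a burst starting in the idle state, the virtual transmission time has mean $u$ and is at most $b$. It is realized unless the cycle contains a switch or is the last one. These virtual times therefore sum to at most $D+b(m+1)$. By Wald's identity, the expected number of such bursts is at most $(D+b(m+1))/u$. Each has virtual length of mean $n$. Bursts that start in the busy state or contain a switch use at most $\bar n$ samples each. This proves the second bound.

(ii) Embed the cycles in a two-sided stationary sequence of $P_0$ cycles without abandonment. Denote its transmission indicator, statistic and likelihood products by $\hat U$, $\hat r$ and $\hat\Lambda$. The renewal-reward formula gives
\[
\E\hat U_t=p,\qquad\E[\hat U_t\hat r_t]=q.
\]
On average $D/(u+dn)$ cycles start in $(0,D]$. Hence the mean number of samples is at most $zD$, and the probability of abandonment tends to zero. After $t_1$ and before abandonment, $U=\hat U$. This proves (ii).

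(iii) The event $\{t_1\ge s\}$ contributes at most $2A\Pr[t_1\ge s]$, by (i). On its complement we change measure to $P_0$. The singular part of $P_1$ contributes nothing, because it ends the run. The contribution is at most
\[
\E\int_s^\infty\hat U_t\hat\Lambda_{s,t}\,dt=\E\Big[\hat U_0\int_{-\infty}^0\hat\Lambda_{y,0}\,dy\Big]\le\E[\hat U_0\hat r_0]=q.
\]
The equality is stationarity. For the inequality, note that $\hat r$ grows at unit speed and is multiplied by $\ell$ at the end of each sample. Thus $\hat r_0\ge\int_{-x}^0\hat\Lambda_{y,0}\,dy$ for every $x>0$.
\end{proof}

The calculation in (iii) adapts the classical link between the Shiryaev--Roberts statistic and stationary detection delay \cite{Shiryaev,PT}.

\begin{proof}[Proof of Proposition \ref{direct}]
\emph{Step 1: reduction to finitely many observations.} Extend $M_0,\dots,M_K$ to the predictable $\sigma$-field of $(\cF_t\vee\cZ_t)$ on $(0,T]$. Since the side information is independent of $X$, the densities $h^i$ are unchanged. A single predictable $M_0$-null set carries all the singular parts. Make the schedule silent on this set. The integrals in the proposition do not change, and now
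\begin{equation}\label{collint}
\sum_i\int\one\{J=i\}\,q_i(b)\,dM_i=\E\int_0^Th_t^{J_t}q_{J_t}(b_t)\,dt.
\end{equation}

The predictable $\sigma$-field is generated by the sets $(s,t]\times(E\cap E')$, where $s,t$ are dyadic, $E$ depends on $X$ at finitely many dyadic times not exceeding $s$, and $E'\in\cZ_s$. The measure $M_0+\dots+M_K$ is finite. Hence, for any $\eta'>0$, there is a process $(J',b')$, built from finitely many such sets, that differs from $(J,b)$ on a set of measure less than $\eta'$. It can be taken to have the same finite set of possible values.

On every sufficiently fine dyadic grid, of spacing $\Delta$, this process is constant on blocks. Its value on a block is determined by $\cZ_{t^-}$ and by the values of $X$ at grid points in $[-T_0,t^-]$, for a fixed $T_0$. Make it silent on every block whose selected channel is busy at $t^-$. This can only reduce the left side of (\ref{collint}) for $(J',b')$. The change affects a set of $M_0$-measure at most $\eta'+O(\Delta)$, since blocks containing a switch have expected total length $O(\Delta)$ by (A1).

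\emph{Step 2: the protocol.} At each grid point from $-T_0$ onward, take $\lceil\eps^{-1/2}\rceil$ samples of each channel, and estimate its state with a consistent test. Compute $(J',b')$ from the estimates. On the rest of each block in $(0,T]$, perform a run on the selected channel with the selected threshold.

Fix $\Delta$ and let $\eps\to0$. The tests use $o(1/\eps)$ samples and $o(1)$ time. Since the paths are constant just to the right of each grid point, all estimates are correct with probability tending to one.

Condition on $X$, on the side information other than the random delays of the runs, and on the history before a run. Lemma \ref{run} then applies with $D\sim\Delta/\eps$. Take one constant $A$ for the finitely many choices of channel and threshold. By part (i), both $\eps^{-1}$ times the conditional mean collision time and $\eps$ times the conditional mean number of samples are bounded by a constant times $m+1$, where $m$ counts the switches in the block. This bound is integrable by (A1). Wrong estimates therefore contribute $o(1)$, and dominated convergence applies below.

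Use part (ii) on blocks without a switch. Use part (iii) for collisions on blocks with one switch. There the rescaled arrival time tends to infinity, so the second term in (iii) vanishes. Use part (i) in all other cases. We obtain
\begin{align*}
\liminf\E S_T&\ge\E\int_0^TR_t^{J'_t}p_{J'_t}(b'_t)\,dt-O(\Delta),\\
\limsup\eps N_T&\le\E\int_0^Tz_{J'_t}(b'_t)\,dt+O(\Delta),\\
\limsup C_T/\eps&\le\sum_i\int\one\{J'=i\}\,q_i(b')\,dM_i+A\,\E\sum_{\text{blocks}}(m+1)\one\{m\ge2\}.
\end{align*}
The last term tends to zero with $\Delta$, by (A1), (A2) and dominated convergence. Choose $\eta'$ small and then $\Delta$ small. All integrands are bounded, so Step 1 and (\ref{collint}) give the three required inequalities.

If $d=0$, then $p=1$. By part (ii), $U^i\to\one\{J'=i\}$ in $L^1(M_0)$ on the blocks without a switch. This gives the last assertion.
\end{proof}

\section{Derivation of the Weak-Signal Limit}
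\begin{proof}[Proof of Theorem \ref{weak}]
Let $b\in[b_1,b_2]\subset(0,\infty)$. All estimates in the first part are uniform in $b$. Choose an increasing $C^3$ function $\Phi$ on $\mathbb R$, with bounded first three derivatives, such that
\[
\Phi'(\ln r)=r(e^{1/r}-1)\qquad(r\ge b_1).
\]
Differentiation gives $(1/r-1)\Phi'(\ln r)+\Phi''(\ln r)=-1$ in this range.

A sample changes $\ln r$ by $\ln(1+I/r)+\ln\ell$. For $r\ge b_1$, this increment has mean $I(1/r-1)+O(I^2)$, second moment $2I+o(I)$, and third absolute moment $o(I)$. Taylor's formula yields
\begin{equation}\label{taylor}
\E_0\Phi\big(\ln((r+I)\ell)\big)-\Phi(\ln r)=-I(1+o(1)),\qquad\text{uniformly in }r\ge b_1.
\end{equation}

On $\{\tau<\infty\}$, let $Y=\ln(b/r_\tau)$, so that $0<Y\le|\ln\ell_\tau|$. Wald's identity gives
\[
\E_0[Y;\tau\le j]\le1+\E_0\sum_{i\le\tau\wedge j}|\ln\ell_i|^3=1+o(I)\,\E_0(\tau\wedge j).
\]
Summing (\ref{taylor}) up to $\tau\wedge j$ therefore shows
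\[
I(1-o(1))\,\E_0(\tau\wedge j)\le\|\Phi'\|_\infty\big(1+o(I)\,\E_0(\tau\wedge j)\big).
\]
Hence $n=\E_0\tau<\infty$ for small $I$. The increments of $\Phi(\ln r_j)$ before $\tau$ have bounded conditional absolute mean, so we may sum up to $\tau$:
\begin{equation}\label{dynkin}
nI(1+o(1))=\E_0\big[\Phi(\ln b)-\Phi(\ln b-Y)\big].
\end{equation}
In particular, $nI=O(\E_0Y)$. For every $\eta>0$,
\[
\E_0Y^2\le\eta\,\E_0Y+\eta^{-1}n\,\E_0|\ln\ell|^3,
\]
and so $\E_0Y^2=o(\E_0Y)$. Expanding (\ref{dynkin}) and the definitions of $u$ and $a$ to first order in $Y$ gives
\[
nI\sim b(e^{1/b}-1)\,\E_0Y,\qquad u\sim b\,\E_0Y,\qquad a\sim b^2\,\E_0Y.
\]
Substitution in (\ref{pqz}) proves the limits of $p$ and $q$.

Now consider the Markov channel, with $\pi_0=\mu/(\lambda+\mu)$. For fixed $b<x$, we eventually have $q(b)\le x\,p(b)$. The plan that uses $b$ whenever the channel is idle then gives $\theta^*(x)\ge R\pi_0p(b)$. Letting $I\to0$ and then $b\uparrow x$ proves the lower bound.

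For the upper bound, put $p_*=e^{-1/x}$ and $k=x+x^2$. We claim that, uniformly over all admissible $b$,
\begin{equation}\label{tangent}
q(b)\ge k\,p(b)-x^2p_*-o(1).
\end{equation}
The limiting curve $q=p/\ln(1/p)$ is convex, and its tangent at $p_*$ is $kp-x^2p_*$. This proves (\ref{tangent}) on compact sets of $b$. For $b\ge2k$, it follows from $a\ge bu/2$. For small $b$, the inequality $r_\tau\ge bL_\tau$ and Wald's identity give
\[
u/b\le\E_0Y\le-\E_0\ln L_\tau=nI.
\]
Thus $p(b)\le b$, and (\ref{tangent}) holds whenever $b\le x^2p_*/k$. The claim follows, and it also holds for silence.

Averaging (\ref{tangent}) over a plan shows that every point of $\cR$ satisfies
\[
\mu c\ge k\theta/R-\pi_0\big(x^2p_*+o(1)\big).
\]
With $c=x\theta/(\mu R)$, this gives $\theta\le R\pi_0p_*+o(1)$.
\end{proof}

\end{document}
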